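# Replicable Online Pricing: A Short Proof via Candidate Lists

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main theorem of Banihashem, Bateni, Esfandiari, Goudarzi, and Hajiaghayi on replicable pricing for prophet inequalities: over a finite ground set $\mathcal X$, a $(1/2-\epsilon)$-competitive price can be computed replicably from a number of samples polynomial in $\log^*|\mathcal X|$. The original proof depends on a differentially private interior point algorithm and on a general conversion from privacy to replicability. Ours needs neither. An elementary induction shows that a small sample determines a short list of prices which is likely to contain one fixed good price, and a second-moment calculation shows how to choose replicably from such lists. The only results we quote are two standard concentration inequalities.

## 1 Introduction

A decision based on data is easier to trust if someone else can reach it again from fresh data. Impagliazzo et al. [ILPS22] (STOC'22) made this a requirement on algorithms. An algorithm $\mathcal A$ is *$\rho$-replicable* if, for every input distribution,

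$$\Pr_{S,S',r}\big[\mathcal A(S;r)=\mathcal A(S';r)\big]\ge 1-\rho,$$

where $S,S'$ are independent samples and the random string $r$ is common to both runs.

The requirement is natural for posted prices, which an auditor may wish to recompute. In the *prophet inequality* problem, independent nonnegative values $X_i\sim D_i$, for $i=1,\dots,N$, are revealed in order, and at most one can be accepted. Samuel-Cahn [SC84] showed that pricing at a median of $\max_iX_i$, with suitable tie-breaking, earns at least half of $\mathbb E[\max_iX_i]$. Banihashem et al. [BBE⁺25] (NeurIPS'25) introduced the *Replicable Online Pricing (ROP)* problem, in which a competitive price must be found replicably from samples. Their main theorem says that, for values in a finite set $\mathcal X$, the number of samples needed is only polynomial in $\log^*|\mathcal X|$.

Their proof is a reduction to replicable median estimation, which holds the difficulty. The direct median algorithm of [ILPS22] uses a number of samples exponential in $\log^*|\mathcal X|$. The polynomial bound, which they take from Bun et al. [BGH⁺23] (STOC'23), has two substantial ingredients. The first is a private interior point algorithm [KLM⁺20, CLN⁺23], whose analysis couples two executions of a data-dependent recursion. The second is a conversion from privacy to replicability through max-information, perfect generalization, and correlated sampling. A further replicable estimation stage then determines the tie-breaking probability. We know of no earlier proof of the polynomial bound that avoids differential privacy.

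### 1.1 Our contribution

We prove the theorem directly, in the following explicit form. The problem is defined formally in Section 2.

**Theorem 1** (cf. [BBE⁺25, Theorem 1]). *Let $D_1,\dots,D_N$ be supported on a known finite set $\mathcal X\subseteq\mathbb R^{\ge0}$, and let $k=\max\{1,\log^*|\mathcal X|\}$. For all $\epsilon\in(0,1/2)$ and $\rho,\beta\in(0,1)$, the ROP problem with parameters $(1/2-\epsilon,\rho,\beta)$ can be solved with*

$$O\!\left(\frac1{\rho^2}\Big(\frac{k\log 2k}{\epsilon}+\frac1{\epsilon^2}\Big)\Big(k\log\frac k\epsilon+\log\frac1{\rho\beta}\Big)^2\right)$$

*samples from each $D_i$. In particular, $\mathrm{poly}(\log^*|\mathcal X|,\rho^{-1},\beta^{-1},\epsilon^{-1})$ samples suffice.*

Up to logarithmic factors, this is at most the bound $\tilde O(k^3\epsilon^{-4}\rho^{-2}\log^2(1/\beta))$ that [BBE⁺25] states for its median subroutine.

Our starting point is the domain reduction of Kaplan et al. [KLM⁺20] (COLT'20). It replaces each point by the position at which its binary expansion departs from that of a pivot, which shrinks the domain logarithmically. The hard part of their work is to keep this recursion stable when the pivots depend on the data.

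Our observation is that the algorithm need not choose pivots at all. With $n$ samples, trying every pivot at each of the $k$ levels gives at most $(3n)^k$ candidates. Good pivots are then chosen only in the analysis, from the true distribution, and they show that one fixed approximate median is usually a candidate. We never have to compare two executions of the recursion.

The list is affordable because choosing replicably from lists costs only a polylogarithmic factor in their length. This principle, and its implementation by exponential weights and correlated sampling, are due to Ghazi, Kumar, and Manurangsi [GKM21] (NeurIPS'21). We give a short proof of the version we need. We also put the tie-breaking probability into the list entries, so it needs no separate stage.

**Map of the paper.** Section 2 fixes notation. Section 3 derives Theorem 1 from two propositions, one that builds the lists and one that selects from them. These are proved in Sections 4 and 5. Appendix A gives further attributions.

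## 2 Preliminaries

**Notation and setting.** Write $Y=\max_iX_i$ and $[t]^+=\max\{t,0\}$. A *pricing pair* $(\tau,\kappa)\in\mathbb R^{\ge0}\times[0,1]$ is used as follows. Draw $B\sim\mathrm{Bernoulli}(\kappa)$ independently of the values. Index $i$ is *eligible* if $X_i>\tau$, or if $X_i=\tau$ and $B=0$. The gain is the first eligible value, or $0$ if there is none. The pair is *$\alpha$-competitive* if its expected gain is at least $\alpha\,\mathbb E[Y]$. The probability that some index is eligible is

$$q(\tau,\kappa)=(1-\kappa)\Pr[Y\ge\tau]+\kappa\Pr[Y>\tau].\tag{1}$$

**Definition 1** (ROP [BBE⁺25]). *Solving ROP with parameters $(\alpha,\rho,\beta)$ means computing a pricing pair from samples of $D_1,\dots,D_N$ by a $\rho$-replicable algorithm, so that the pair fails to be $\alpha$-competitive with probability at most $\beta$.*

Let $T_0=1$ and $T_k=2^{T_{k-1}}$, so that $\log^*t$ is the least $k$ with $T_k\ge t$. Put $V_k=\{0,\dots,T_k-1\}$. For $k\ge1$, the elements of $V_k$ are binary numbers whose bit positions are indexed by $V_{k-1}$.

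**Interior point and approximate median.** An *interior point* of a nonzero measure on a finite ordered set is a point between the least and greatest elements of its support, inclusive. Our measures need not have total mass one. A point $x$ is a *$\gamma$-approximate median* of $Y$ if both $\Pr[Y\le x]$ and $\Pr[Y\ge x]$ are at least $1/2-\gamma$.

**Concentration.** We use two standard inequalities.

- *Hoeffding* [Hoe63]. If $m$ independent trials each succeed with probability at least $p$, then for $t>0$, fewer than $(p-t)m$ succeed with probability at most $e^{-2mt^2}$.
- *Dvoretzky–Kiefer–Wolfowitz (DKW)* [Mas90]. If $\hat F$ is the empirical distribution function of $n$ independent samples from any distribution function $F$ on $\mathbb R$, then $\Pr[\sup_t|\hat F(t)-F(t)|>\gamma]\le2e^{-2n\gamma^2}$.

## 3 Replicable Online Pricing Upper Bound

In this section we prove Theorem 1. We first state the two propositions on which it rests.

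**Proposition 2** (Candidate lists). *For every $k\ge0$ there is a map $\Lambda_k$ from subsets of $V_k$ to subsets of $V_k$ with the following properties.*

*(a) If $n\ge1$ and $|S|\le n$, then $|\Lambda_k(S)|\le(3n)^k$.*

*(b) Let $\eta>0$, and let $\mu$ be a measure on $V_k$ of total mass greater than $2k\eta$. There are an interior point $z$ of $\mu$ and at most $k$ "witness" sets, each of mass at least $\eta$, such that $z\in\Lambda_k(S)$ for every $S\subseteq V_k$ that meets all the witness sets.*

**Proposition 3** (Selection). *Let $Z$ be a nonempty finite set, $M\ge1$, and $\rho,\beta\in(0,1)$. There is an algorithm that takes $m=O\big(\rho^{-2}\log^2\frac{2M}{\rho\beta}\big)$ independent copies of a random list $L\subseteq Z$ with $|L|\le M$ and has the following guarantee. Suppose that*

$$\Pr[z^*\in L\text{ and }L\subseteq G]\ge0.9$$

*for some fixed $z^*\in Z$ and $G\subseteq Z$, both unknown to the algorithm. Then its output lies in $G$ with probability at least $1-\beta$, and two runs with independent inputs and shared randomness agree with probability at least $1-\rho$.*

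We also need the classical guarantee for median pricing [SC84], with its usual proof.

**Lemma 4.** *If $|q(\tau,\kappa)-1/2|\le\epsilon$, then $(\tau,\kappa)$ is $(1/2-\epsilon)$-competitive.*

*Proof.* Write $q=q(\tau,\kappa)$. The gain is at least

$$\tau\,\mathbf 1\{\text{some index is eligible}\}+\sum_i[X_i-\tau]^+\,\mathbf 1\{\text{no }j\ne i\text{ is eligible}\}.$$

The event in the $i$-th summand is independent of $X_i$ and has probability at least $1-q$. Since $\tau+\sum_i[X_i-\tau]^+\ge Y$, the expected gain is at least

$$q\tau+(1-q)\sum_i\mathbb E\big[[X_i-\tau]^+\big]\ge\min\{q,1-q\}\,\mathbb E[Y].\qquad\square$$

*Proof of Theorem 1.* One sample from each $D_i$ gives one sample of $Y$. Set

$$\gamma=\epsilon/3,\qquad K=\lceil1/\gamma\rceil,\qquad n=\lceil (k/\gamma)\ln(20k)+2/\gamma^2\rceil.$$

Let $Z=\mathcal X\times\{0,1/K,\dots,1\}$ and $G=\{z\in Z:|q(z)-1/2|\le\epsilon\}$. When applying $\Lambda_k$, we identify $\mathcal X$, in increasing order, with an initial segment of $V_k$.

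**The list.** Draw $n$ samples of $Y$. Let $S$ be the set of observed values, and define $\hat q$ by (1) using their empirical distribution. Put

$$L=\{(\tau,\kappa)\in Z:\ \tau\in\Lambda_k(S),\ |\hat q(\tau,\kappa)-1/2|\le2\gamma\}.$$

By Proposition 2(a), $L$ has at most $M=(K+1)(3n)^k$ elements.

**The fixed pair.** The $\gamma$-approximate medians of $Y$ in $\mathcal X$ form an interval. It has probability greater than $2\gamma$, because each of the two excluded tails has probability less than $1/2-\gamma$. Apply Proposition 2(b), with $\eta=\gamma/k$, to the law of $Y$ restricted to this interval. We obtain a $\gamma$-approximate median $\tau^*\in\mathcal X$ and its witness sets.

We have $q(\tau^*,0)\ge1/2-\gamma$ and $q(\tau^*,1)\le1/2+\gamma$, and each step of $1/K$ in $\kappa$ changes $q$ by at most $\gamma$. Hence some $z^*=(\tau^*,\kappa^*)\in Z$ satisfies $|q(z^*)-1/2|\le\gamma$. This pair does not depend on the sample.

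**Selection.** The set $S$ misses some witness set with probability at most $ke^{-n\gamma/k}\le1/20$. By DKW, $|\hat q-q|\le\gamma$ on all of $Z$ except with probability $2e^{-4}<1/20$. Outside these two failures, $z^*\in L$ and $L\subseteq G$.

Now apply Proposition 3 to $m$ lists built from independent samples. The resulting algorithm is $\rho$-replicable. With probability at least $1-\beta$ its output lies in $G$, and is therefore $(1/2-\epsilon)$-competitive by Lemma 4. It uses $mn$ samples from each $D_i$, which is the stated bound because $\log M=O(k\log(k/\epsilon))$. $\square$

**Remark 5** (Delegation). The proof of Lemma 4 applies to any rule that takes an eligible index whenever one exists. It therefore covers delegation [KK18], where $X_i\in\mathcal X$ is the principal's utility for the $i$-th of $N$ independent solutions and an agent chooses among the eligible ones. Each sample of $Y$ now costs $N$ draws, so we also recover the delegation bound of [BBE⁺25, Theorem 2].

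## 4 Candidate Lists for the Interior Point Problem

In this section we prove Proposition 2.

### 4.1 Algorithm

Let $k\ge1$. For distinct $x,y\in V_k$, let $h(x,y)\in V_{k-1}$ be the highest bit position in which they differ, with position $0$ the least significant. For $0\le\ell\le T_{k-1}$, define the *block*

$$I_\ell(y)=\{x\in V_k:\lfloor x/2^\ell\rfloor=\lfloor y/2^\ell\rfloor\}.$$

This is an interval of $2^\ell$ points containing $y$. A point $x\ne y$ lies outside it exactly when $h(x,y)\ge\ell$.

For a pivot $y\in S$, write $S_y=\{h(x,y):x\in S\setminus\{y\}\}\subseteq V_{k-1}$. Define $\Lambda_0(S)=\{0\}$ and

$$\Lambda_k(S)=S\ \cup\ \big\{\min I_\ell(y),\ \max I_\ell(y)\ :\ y\in S,\ \ell\in\Lambda_{k-1}(S_y)\big\}.$$

### 4.2 Analysis

*Proof of Proposition 2.* We use induction on $k$. For $k=0$ both parts hold, with $z=0$ and no witness sets. Let $k\ge1$. Part (a) follows from $n+2n(3n)^{k-1}\le(3n)^k$.

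For (b), let $J$ be an inclusion-minimal block with $\mu(J)\ge\eta$. One exists because $V_k$ is itself a block. If $J$ is a singleton $\{z\}$, then $z$ and the single witness set $J$ suffice, since $S\subseteq\Lambda_k(S)$. Otherwise both halves of $J$ have mass less than $\eta$, so $\mu(J)<2\eta$.

Write $|J|=2^b$. The points of $J$ agree in all bit positions from $b$ upward. Thus, for $x\notin J$, the value $h(x,y)$ is the same for every $y\in J$. Call it $f(x)$, and note that $f(x)\ge b$. The map $f:V_k\setminus J\to V_{k-1}$ defines a measure $\nu(A)=\mu(f^{-1}(A))$ on $V_{k-1}$ of total mass greater than $2(k-1)\eta$. Let $\ell$ and $A_1,\dots,A_t$, with $t\le k-1$, be the interior point and witness sets that induction provides for $\nu$.

**The point.** Since $\ell$ is an interior point of $\nu$, we have $b\le\ell\le f(x)$ for some $x\notin J$ in the support of $\mu$. Hence the block $I=I_\ell(y)$ is the same for every $y\in J$, contains $J$, and omits $x$. Let $z$ be the endpoint of $I$ nearest to $x$. It lies between $x$ and any support point in $J$, so it is an interior point of $\mu$.

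**The witness sets.** Take $J,f^{-1}(A_1),\dots,f^{-1}(A_t)$, each of which has mass at least $\eta$. Suppose that $S$ meets them all, and pick $y\in S\cap J$. Then $S_y$ contains $f(S\setminus J)$, so it meets every $A_i$. Therefore $\ell\in\Lambda_{k-1}(S_y)$, and so $z\in\Lambda_k(S)$. $\square$

## 5 Replicable Selection from Lists

In this section we prove Proposition 3.

### 5.1 Algorithm

Put $a=\ln\frac{2M}{\rho\beta}$, $m=\lceil Ca^2/\rho^2\rceil$, and $\theta=\rho/(6\sqrt m)$. For a sufficiently large absolute constant $C$,

$$R:=e^{\theta m/3}\ge\frac{4mM}{\rho\beta},\tag{2}$$

because $\ln R\ge\sqrt C\,a/18$, while the logarithm of the right side is $O(a+\ln C)$.

Given lists $L_1,\dots,L_m$, let $c(z)$ be the number of lists that contain $z$, and give $z$ the weight

$$w(z)=e^{\theta c(z)}-1.$$

Read the shared randomness as independent uniform points $(z_1,u_1),(z_2,u_2),\dots$ of $Z\times[0,e^{\theta m}]$. Output $z_t$ for the first $t$ with $u_t<w(z_t)$. This selects each element with probability proportional to its weight. If all weights are zero, output a fixed element of $Z$ instead.

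### 5.2 Analysis

*Proof of Proposition 3.* Let $\mathrm{Ev}$ be the event that at least $2m/3$ of the lists both contain $z^*$ and are contained in $G$. By Hoeffding's inequality and (2),

$$\Pr[\neg\mathrm{Ev}]\le e^{-m/10}\le1/R\le\rho\beta/4.$$

**Correctness.** On $\mathrm{Ev}$ we have $w(z^*)\ge R^2-1$, and $w(z)\le R-1$ for every $z\notin G$. At most $mM$ elements have positive weight. The output therefore lies outside $G$ with probability at most

$$\Pr[\neg\mathrm{Ev}]+mM\,\frac{R-1}{R^2-1}\le\frac\beta4+\frac\beta4<\beta.$$

**Replicability.** Use primes for a second run, and first fix the lists of both runs. Consider the first $t$ with $u_t<\max\{w(z_t),w'(z_t)\}$. If $u_t$ is also below the smaller of the two weights, both runs output $z_t$. So the probability of disagreement is at most

$$\frac{\sum_z|w(z)-w'(z)|}{\sum_z\max\{w(z),w'(z)\}},\tag{3}$$

provided the denominator is positive. Both sums may be restricted to the union $U$ of the $2m$ lists, and $|U|\le2mM$. Define

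$$s(z)=\frac{c(z)+c'(z)}2,\qquad d(z)=c(z)-c'(z),\qquad W=\sum_{z\in U}e^{\theta s(z)}.$$

On $\mathrm{Ev}$ we have $s(z^*)\ge m/3$, and so $W\ge R\ge2|U|$. Thus $W\ge2|U|>0$ with probability at least $1-\rho/4$.

Now condition only on the $m$ unordered pairs $\{L_j,L'_j\}$. They determine $U$, $s$, and $W$, and we assume that $W\ge2|U|>0$. Since $\max\{c,c'\}\ge s$, the denominator of (3) is at least $W-|U|\ge W/2$.

Under this conditioning, independent fair coins decide which list of each pair belongs to which run. Each $d(z)$ is therefore a sum of at most $m$ independent uniform signs, and

$$\mathbb E\Big[\big(e^{\theta d(z)/2}-e^{-\theta d(z)/2}\big)^2\Big]\le2(\cosh\theta)^m-2\le2\big(e^{m\theta^2/2}-1\big)\le2m\theta^2\le(\rho/4)^2.$$

Since $w-w'=e^{\theta s}(e^{\theta d/2}-e^{-\theta d/2})$, Cauchy–Schwarz gives $\mathbb E|w(z)-w'(z)|\le e^{\theta s(z)}\rho/4$. The numerator of (3) thus has conditional expectation at most $\rho W/4$, and the conditional probability of disagreement is at most $\rho/2$. In total, the runs disagree with probability at most $\rho/4+\rho/2<\rho$. $\square$

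## 6 Conclusion

We proved the polynomial sample bound for replicable online pricing with one induction on the domain and one selection step. The simplification comes from enumerating the pivots of the recursion, which removes the need to choose them stably.

Our concern has been the simplicity of the proof. We make no claim about running time, and our exponent of $\log^*|\mathcal X|$ is not the best available: the nearly linear private algorithm of [CLN⁺23] and the nearly quadratic conversion of [BGH⁺23] together give a nearly quadratic dependence. It would be interesting to reach that dependence with candidate lists alone.

## A Further related work

### A.1 Interior points and medians

Bun et al. [BNSV15] solved the private interior point problem by recursing on lengths of common prefixes. Obtaining a median as an interior point of the middle quantiles is a standard reduction in that literature.

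The closest antecedent of Section 4 is the TreeLog algorithm of [KLM⁺20], later simplified in [CLN⁺23]. Three of our steps come from it: setting aside a small subtree, mapping the other points to the level at which they leave the path to that subtree, and returning an endpoint of a block. Our addition is the enumeration $\Lambda_k$ and its witness property, which replace the privacy analysis.

Kalavasis et al. [KKVZ24] give a simple replicable quantile algorithm by binary search, but it makes $\log|\mathcal X|$ replicable decisions and does not yield a $\log^*$ bound. Replicable threshold learning is revisited in [BBE⁺26], building on [BGH⁺23].

### A.2 Selection from lists

Lists that are likely to contain a fixed answer appear in the private learner of [GGKM21]. The notion was named *list global stability* in [GKM21], where it is converted to replicability with an overhead cubic in the logarithm of the list length. Pruning lists by an empirical test and then finding a list heavy hitter also appears in [BGH⁺23].

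The weights in Section 5 are a shifted form of the exponential mechanism [MT07], and the sampler and bound (3) are standard correlated sampling [Bro97, KT02, Hol07]. Conditioning on unordered pairs is the classical symmetrization device [VC71]. In related work, Zhang [Zha26] obtains a squared-logarithmic bound for learning finite classes by controlling an entire weight vector instead of each score separately.
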